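\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Prescribed Krylov solvability]{Prescribed Krylov solvability along affine perturbations of inverse linear problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An inverse linear problem $Af=g$ on Hilbert space is Krylov solvable when it has a solution in the closed span of $g,Ag,A^2g,\dots$. If $A$ is bounded and injective and $g\in\mathrm{ran}\,A$ depends affinely on a parameter $t\in\C^d$, the values of $t$ for which this happens form a $G_\delta$ set. We show that there is no other restriction, even for one fixed invertible normal operator. Every $G_\delta$ set occurs as soon as $A$ is injective and normal and evaluation of polynomials at the origin is represented by an atomic measure on $\sigma(A)\setminus\{0\}$. In particular, for an injective diagonal operator either all data are Krylov solvable, or all $G_\delta$ sets occur. We deduce counterparts for perturbations of the operator of rank at most two, and for small compact perturbations of any invertible operator outside the $\mathscr{K}$-class. We also show that the theorem of Caruso and Michelangeli on weak gap limits is optimal along complex lines: every closed subset of $\C$ is the solvability set of a line of data whose Krylov subspaces vary continuously in the weak gap metric.
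\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Many iterative algorithms for recovering an input $f$ from the output $g=Af$ of a linear law use only repeated applications of $A$ to $g$. When $A$ is a bounded operator on a Hilbert space, their approximants lie in the `\emph{Krylov subspace}'
\[
 \cK(A,g)\;:=\;\mathrm{span}\{A^kg\,|\,k\in\N_0\}\,.
\]
They can succeed only if some solution belongs to $\overline{\cK(A,g)}$, in which case the problem is called `\emph{Krylov solvable}'. In infinite dimensions this may fail even for invertible $A$. We refer to \cite{CMN,CM-book} for the general theory.

The behaviour of Krylov solvability under perturbations was first examined by Caruso and Michelangeli \cite{CM}. Three of their findings are our point of departure.
\begin{itemize}
 \item[(I)] Along norm convergent sequences of data or of operators, Krylov solvability may be gained or lost in the limit \cite[Sect.~3]{CM}.
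 \item[(II)] All data are Krylov solvable for operators in the `\emph{$\mathscr{K}$-class}', and this class is open \cite[Theorem 4.1]{CM}. It consists of the bounded operators whose spectrum lies in a bounded open set $\mathcal{W}$ with $0\notin\overline{\mathcal{W}}$ and $\C\setminus\mathcal{W}$ connected.
 \item[(III)] For a fixed invertible operator, Krylov solvability passes to the limit if the closed Krylov subspaces converge in the `\emph{weak gap metric}' \cite[Proposition 7.7]{CM}.
\end{itemize}
The aim put forward in \cite{CM}, and again in \cite[Sect.~2.4]{CM-open}, is to decide whether a problem is Krylov solvable by inspecting its perturbations. Since (I) concerns only sequences, one may hope to do better with a whole family $g+th$, $t\in\C$. Does solvability for an open set of $t$ propagate to all $t$? Is there a zero-one law when $t$ is random? Does weak gap continuity in $t$ give more than (III)?

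Several facts encourage this hope. For unitary operators, Szeg\H{o}'s theorem shows that solvability on any non-polar set of parameters propagates to the whole line (Proposition \ref{prop:unitary}). For the problems $(A-t)f=g$, solvability is constant on each component of the resolvent set \cite[Theorem 3.5]{Caruso}. In the neighbouring question of cyclicity under self-adjoint rank-one perturbations along a cyclic vector, the exceptional parameters for a given non-zero vector form a null set \cite{ALP}.

We prove that all three questions have a negative answer, and we determine exactly which sets of parameters arise. The set on which an affine family is Krylov solvable is always a $G_\delta$. For a large class of normal operators, containing every injective one whose spectrum includes an annulus centred at the origin, \emph{every} $G_\delta$ set arises, with any number of parameters (Theorem \ref{thm:main}). For injective diagonal operators a single datum that is not Krylov solvable already forces this conclusion (Corollary \ref{cor:dichotomy}).

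That diagonal operators can have such a datum is classical. It comes from the series of Wolff \cite{Wolff}, which were related to invariant subspaces by Wermer \cite{Wermer} and analysed by Brown, Shields and Zeller \cite{BSZ} and by Sarason \cite{Sarason}. We use Sarason's theorem, and also the old device of obtaining a Wolff series by expanding the reciprocal of an infinite product in partial fractions (see \cite[Chapt.~4]{RS} for an account of these series). In its form our result resembles Nikol'skaya's description of point spectra as bounded $F_\sigma$ sets \cite{Nikolskaya}, although here the operator is given in advance. We know of no earlier determination of the solvability sets. The new ingredients are two tests, one for solvability and one for its failure, which are close enough to detect a logarithmic divergence, and a choice of affine coefficients that produces this divergence on a prescribed set.

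Section \ref{sec:sets} states the main result. Section \ref{sec:tests} establishes the two tests and Section \ref{sec:prescribing} completes the proof. Sections \ref{sec:operators} and \ref{sec:weakgap} draw the consequences for (II) and (III), and Section \ref{sec:conclusions} collects final remarks.

\medskip

\textbf{Notation.} $\cH$ is a separable complex Hilbert space, with scalar product anti-linear in the first entry. All operators are bounded, and $|x\rangle\langle y|$ is the map $v\mapsto\langle y,v\rangle x$. We write $\D$ for the open unit disc, $\T$ for the unit circle, $m$ for normalised arc length, and $H^2,H^\infty$ for the Hardy spaces of $\D$. The reproducing kernel of $H^2$ is $k_\lambda(z)=(1-\overline{\lambda}z)^{-1}$. A subset $Z$ of an open set $G$ is `\emph{dominating}' for $G$ if $\sup_Z|h|=\sup_G|h|$ for all $h\in H^\infty(G)$. The letters $c,C$ without subscripts denote positive absolute constants, which may change from line to line.

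\section{Solvability sets of affine perturbations}\label{sec:sets}

For $d\in\N$ let $\cT_d:=\C^d$, and let $\cT_\infty$ be the space of bounded complex sequences with the topology of \emph{coordinatewise} convergence. Given an injective $A\in\mathcal{B}(\cH)$ and $d\in\N\cup\{\infty\}$, an `\emph{affine family}' of data is a map
\[
 g(t)=Af(t)\,,\qquad f(t)=f_0+\sum_{i=1}^d t_if_i\,,\qquad t\in\cT_d\,,
\]
with $\sum_i\|f_i\|<\infty$. For finite $d$ this is just an affine map into $\mathrm{ran}\,A$, and for $d=1$ we call it a `\emph{line}'. Its `\emph{solvability set}' consists of those $t$ for which $Af=g(t)$ is Krylov solvable. It is the zero set of $t\mapsto\kappa(A,f(t))$, where
\[
 \kappa(A,f)\;:=\;\mathrm{dist}\big(f,\cK(A,Af)\big)\;=\;\inf\big\{\|p(A)f\|\;\big|\;p\textrm{ polynomial},\ p(0)=1\big\}\,.
\]

\begin{lemma}\label{lem:Gdelta}
 Every solvability set is a $G_\delta$ subset of $\cT_d$.
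\end{lemma}

\begin{proof}
 Each function $\|p(A)f(t)\|$ is continuous on the compact set $\{\|t\|_\infty\leqslant n\}$. Hence $\{\|t\|_\infty\leqslant n,\ \kappa(A,f(t))\geqslant 1/n\}$ is compact. The union of these sets over $n$ is the complement of the solvability set.
\end{proof}

Let us call $A$ `\emph{Krylov universal}' if, for every $d\in\N\cup\{\infty\}$, every $G_\delta$ subset of $\cT_d$ is the solvability set of an affine family for $A$. Let us call a bounded $\Sigma\subset\C$ a `\emph{Wolff set}' if there are $z_n\in\Sigma\setminus\{0\}$ and $\nu_n\in\C$ with
\begin{equation}\label{eq:wolff}
 \sum_n|\nu_n|<\infty\,,\qquad p(0)=\sum_n\nu_n\,p(z_n)\quad\textrm{for all polynomials }p\,.
\end{equation}

\begin{theorem}\label{thm:main}
 Every injective normal operator whose spectrum is a Wolff set is Krylov universal.
\end{theorem}

\begin{corollary}\label{cor:dichotomy}
 Let $A$ be injective and have an orthonormal basis of eigenvectors. Then either $Af=g$ is Krylov solvable for every $g\in\mathrm{ran}\,A$, or $A$ is Krylov universal. The second case occurs if and only if $\sigma(A)$ is a Wolff set.
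\end{corollary}

\begin{proof}
 Let $Ae_n=z_ne_n$. If $\kappa(A,f)>0$, the functional $p(A)f\mapsto p(0)$ is well defined and bounded, so $p(0)=\langle y,p(A)f\rangle$ for some $y$. This is \eqref{eq:wolff} with $\nu_n=\langle y,e_n\rangle\langle e_n,f\rangle$. If $\sigma(A)$ is a Wolff set, $A$ is universal by Theorem \ref{thm:main}. If $A$ is universal, some datum is not Krylov solvable.
\end{proof}

Every spectrum of an injective normal operator is also the spectrum of an injective diagonal one. So no weaker condition on the spectrum alone can replace the one in Theorem \ref{thm:main}.

\begin{example}
 An open annulus centred at $0$ is a Wolff set: as in \cite{Wolff}, exhaust it up to zero area by disjoint discs and use the mean value property. Theorem \ref{thm:main} therefore applies to the following operators.
 \begin{itemize}
  \item[(i)] The invertible convolution $R\otimes(3+R)$ on $\ell^2(\mathbb{Z}^2)$, where $R$ is the bilateral shift. Its spectrum is $\{2\leqslant|z|\leqslant4\}$.
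  \item[(ii)] The convection-diffusion propagator $e^{\Delta+\partial_1}$ on $L^2(\mathbb{R}^2)$. Its symbol $e^{-|\xi|^2+\ii\xi_1}$ never vanishes and takes all values in $\{0<|z|\leqslant e^{-\pi^2}\}$.
 \end{itemize}
 For each of them a line of data can be Krylov solvable exactly on a disc, or exactly on a Cantor set of positive area, or exactly off the points with rational coordinates. If $t$ is a standard complex Gaussian, the probability of Krylov solvability can be any number in $[0,1]$.
\end{example}

The bilateral shift itself, which produces gain and loss in \cite[Example 3.3]{CM}, allows none of these three sets. We record this consequence of classical theorems for comparison. It shows that Corollary \ref{cor:dichotomy} does not extend to all normal operators.

\begin{proposition}\label{prop:unitary}
 For a unitary operator, the solvability set of a line is either $\C$ or a polar $G_\delta$ set. For the bilateral shift all these sets occur.
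\end{proposition}

\begin{proof}
 The absolutely continuous part of the spectral measure of $f(t)$ has density $|a+tb|^2$, with $a,b\in L^2(\T,\C^2)$. By the Szeg\H{o}--Kolmogorov--Kre\u{\i}n formula \cite[Chapt.~IV]{Garnett}, $\log\kappa(A,f(t))=\int\log|a+tb|\,\ud m$. This function of $t$ is subharmonic or identically $-\infty$, which gives the first claim.

 Realise the shift as multiplication by $\zeta$ on $L^2(\T)$. The set $\C$ is obtained from $f_0,f_1$ vanishing on a common arc, and $\emptyset$ from $f(t)=t-\zeta$. By Deny's theorem \cite{Deny}, a non-empty polar $G_\delta$ set $E$ is the set where some subharmonic function equals $-\infty$. Multiply its Riesz measure by a positive continuous function so as to obtain a probability measure, and let $\varphi:\T\to\C$ have this distribution. For $f(t)=(t-\varphi)/(1+|\varphi|)$ the logarithmic integral is $-\infty$ exactly on $E$.
\end{proof}

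\section{Two tests for Krylov solvability}\label{sec:tests}

In this Section we reduce the problem to one about sequences $s=(s_j)_{j\in\N}$ of non-negative numbers. For $X\subset\N$ set $n_X(j):=\#\{i\in X\,|\,i\leqslant j\}$, and call $X$ `\emph{admissible}' if $\N\setminus X$ is infinite.

A `\emph{chain}' consists of non-empty finite sets $P_1,\dots,P_r\subset\N$ with $\max P_i<\min P_{i+1}$, and of numbers $y_j\geqslant0$ whose sum over each $P_i$ is $1$. We put $J:=\max P_r$, $q_0:=1$, and $q_i:=\sum_{j\in P_i}y_j^2$. The `\emph{cost}' of the chain is
\begin{equation}\label{eq:cost}
 \mathscr{C}\;:=\;\max_{1\leqslant i\leqslant r}q_i+\sum_{i=1}^r q_{i-1}\sum_{j\in P_i}s_jy_j^2+q_r\sum_{j>J}4^{J-j}s_j\,.
\end{equation}

\begin{proposition}\label{prop:tests}
 Let $A$ be injective and normal, with $\sigma(A)$ a Wolff set. There are mutually orthogonal spectral projections $\Pi_j$ of $A$ and non-zero vectors $u_j\in\mathrm{ran}\,\Pi_j$, $\|u_j\|\leqslant2^{-j}$, such that the following holds for every $f=\sum_jc_ju_j$ with $s_j:=|c_j|^2=O(2^j)$.
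 \begin{itemize}
  \item[(i)] If $\sum_{j\notin X}9^{n_X(j)}/s_j<\infty$ for some admissible $X$, then $\kappa(A,f)>0$.
  \item[(ii)] If there are chains of arbitrarily small cost, then $\kappa(A,f)=0$.
 \end{itemize}
\end{proposition}

We need three lemmas. The first moves the problem to a simply connected domain.

\begin{lemma}\label{lem:domain}
 Let $\Sigma$ be a Wolff set. There is a bounded simply connected domain $G\ni0$ for which $G\cap\Sigma\setminus\{0\}$ is dominating, and such that $H^\infty(G)$ lies in the $L^2(\mu)$-closure of the polynomials for every finite positive measure $\mu$ on $G$.
\end{lemma}

The second extracts from a dominating set a sequence of finite `\emph{generations}', each of which imitates the measure $m$. For $\lambda\in\D\setminus\{0\}$ let $m_\lambda:=1-|\lambda|$. Given finite sets $\Lambda_j\subset\D\setminus\{0\}$, let $B_j$ be the Blaschke product with simple zeros at $\Lambda_j$ and with $\beta_j:=B_j(0)>0$. In $H^2$ define
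\[
 S_jv:=\sum_{\lambda\in\Lambda_j}m_\lambda v(\lambda)k_\lambda\,,\qquad V_j:=\mathrm{span}\big\{k_\lambda\,\big|\,\lambda\in\{0\}\cup\Lambda_1\cup\dots\cup\Lambda_j\big\}\,.
\]

\begin{lemma}\label{lem:generations}
 Let $Z$ be dominating for $\D$. There are radii $\frac34=\rho_0<\rho_1<\cdots$ tending to $1$ and finite sets $\Lambda_j\subset Z\cap\{\rho_{j-1}<|z|<\rho_j\}$ such that, for all $j$:
 \begin{itemize}
  \item[(a)] $\sum_{\Lambda_j}m_\lambda\leqslant1$, and $\langle v,S_jv\rangle=\sum_{\Lambda_j}m_\lambda|v(\lambda)|^2\leqslant C\|v\|^2$ for $v\in H^2$;
  \item[(b)] $c\leqslant m_\lambda|B_j'(\lambda)|\leqslant1$ and $|B_1(\lambda)\cdots B_{j-1}(\lambda)|\geqslant\frac12$ for $\lambda\in\Lambda_j$;
  \item[(c)] $\frac13\leqslant\beta_j\leqslant\frac12$, and $|B_j(z)/\beta_j-1|\leqslant4^{-j}$ for $|z|\leqslant\rho_{j-1}$;
  \item[(d)] $|\langle v',(1-S_j)v\rangle|\leqslant2^{-j}\|v'\|\,\|v\|$ for $v,v'\in V_{j-1}$.
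 \end{itemize}
\end{lemma}

The third recovers a function from its values on the generations, even when those indexed by an admissible set $X$ are discarded. Put
\[
 F_{X,J}:=\prod_{j\leqslant J,\,j\notin X}\frac{B_j}{\beta_j}\,,\qquad M_{X,J}:=\prod_{j\leqslant J,\,j\notin X}\frac{1}{\beta_j}\,,
\]
and write $F_J,M_J$ when $X=\emptyset$. Thus $F_{X,J}(0)=1$, and $|F_{X,J}|=M_{X,J}$ on $\T$. By (c),
\begin{equation}\label{eq:M}
 2^j\leqslant M_j\leqslant3^j,\qquad M_{X,j}\geqslant3^{-n_X(j)}M_j\,,\qquad\sum_{j\notin X}M_{X,j}^{-1}\leqslant1\,.
\end{equation}
For $h\in H^\infty$ define
\[
 \|h\|_X\;:=\;\sum_{j\notin X}M_{X,j}^{-1}\sum_{\lambda\in\Lambda_j}m_\lambda|h(\lambda)|\;\leqslant\;\|h\|_\infty\,.
\]

\begin{lemma}\label{lem:recovery}
 Let $X$ be admissible and $h\in H^\infty$.
 \begin{itemize}
  \item[(i)] $|F_{X,J}(z)|\leqslant2M_j$ for $|z|\leqslant\rho_j$ and all $j,J$. If $\lambda\in\Lambda_j$ with $j\leqslant J$, $j\notin X$, then $cM_{X,j}\leqslant m_\lambda|\lambda F_{X,J}'(\lambda)|\leqslant2M_{X,j}$.
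  \item[(ii)] $|h(0)|\leqslant C\|h\|_X$, and $\max_{|z|\leqslant\rho_j}|h(z)|\leqslant\omega_j\|h\|_X$ with $\omega_j$ independent of $h$ and $X$.
  \item[(iii)] $h(0)=\sum_j\sum_{\Lambda_j}\nu_\lambda h(\lambda)$, with summable $\nu_\lambda$ independent of $h$.
 \end{itemize}
\end{lemma}

We prove the lemmas in turn, and then the proposition.

\begin{proof}[Proof of Lemma \ref{lem:domain}]
 We may assume $\Sigma=\{z_n\}$, with the $z_n$ of \eqref{eq:wolff}. Sarason's theorem \cite{Sarason} (see also \cite[Sect.~VI.7]{Conway-sub}), applied to a purely atomic measure with set of atoms $\Sigma$, says the following. There is a bounded, possibly empty, open set $\Omega$ with simply connected components, such that $\Sigma\cap\Omega$ is dominating for $\Omega$, the polynomials are weak-$*$ dense in $H^\infty(\Omega)$, and their weak-$*$ closure in $\ell^\infty(\Sigma)$ is
 \[
  \mathcal{A}\;=\;\ell^\infty(\Sigma\setminus\Omega)\oplus H^\infty(\Omega)|_{\Sigma\cap\Omega}\,.
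 \]
 The functional $\chi(\varphi):=\sum_n\nu_n\varphi(z_n)$ is weak-$*$ continuous and multiplicative on polynomials, hence multiplicative on $\mathcal{A}$. Suppose $0\notin\Omega$. Choose $\log z$ holomorphically on $\Omega$ and arbitrarily on $\Sigma\setminus\Omega$. The functions $\varphi_k:=\exp(k^{-1}\log z)\in\mathcal{A}$ are uniformly bounded and tend pointwise to $1$, so $\chi(\varphi_k)\to1$. But $\chi(\varphi_k)^k=\chi(z)=0$, a contradiction.

 Let $G$ be the component of $\Omega$ containing $0$. Domination and weak-$*$ density pass to $G$ by extending functions by zero. By the mean value property, a finite complex measure on $G$ acts on $H^\infty(G)$ as an $L^1(G)$ density, hence weak-$*$ continuously. So an element of $L^2(\mu)$ orthogonal to the polynomials is orthogonal to $H^\infty(G)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:generations}]
 We may assume $Z$ countable. Let $I_\lambda$ be the closed arc with centre $\zeta_\lambda:=\lambda/|\lambda|$ and $m(I_\lambda)=m_\lambda$. Then
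 \begin{equation}\label{eq:cone}
  |\zeta-\lambda|\leqslant(1+\pi)(1-|\lambda|)\qquad\textrm{for }\zeta\in I_\lambda\,.
 \end{equation}
 For each $\rho\in[\frac34,1)$ the arcs $I_\lambda$ with $\lambda\in Z$, $|\lambda|>\rho$, cover almost all of $\T$. Otherwise they miss a set $Y$ with $0<m(Y)<1$. The Poisson integral $u$ of $\mathbf{1}_Y$ is then at most $1-(1+\pi)^{-2}$ at all these $\lambda$, by \eqref{eq:cone}, and $\max_{|z|\leqslant\rho}u<1$. As $\sup_\D u=1$, a holomorphic function of modulus $e^u$ contradicts domination.

 Vitali's covering theorem now gives finite sets $Z_n\subset Z\cap\{|z|>\frac34\}$, each with pairwise disjoint arcs, such that $\min_{Z_n}|\lambda|\to1$ and $\sum_{Z_n}m_\lambda\to1$. Consequently
 \begin{equation}\label{eq:riemann}
  \sum_{\lambda\in Z_n}m_\lambda\varphi(\lambda)\;\longrightarrow\;\int_\T\varphi\,\ud m\qquad\textrm{for }\varphi\in C(\overline{\D})\,.
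 \end{equation}
 Each $Z_n$ satisfies (a), by disjointness of the arcs, \eqref{eq:cone}, and the $L^2$ bound for the non-tangential maximal function \cite[Chapt.~II]{Garnett}.

 Let $b_\lambda(z):=\overline{\zeta_\lambda}(\lambda-z)/(1-\overline{\lambda}z)$. Fix $\lambda\in Z_n$ and let $\pi x(\zeta)$ be the angular distance from $\zeta$ to $\zeta_\lambda$, so that $x$ is uniformly distributed on $[0,1]$. For another $\lambda'\in Z_n$ and $x':=x(\zeta_{\lambda'})$ we have $x'>m_\lambda+m_{\lambda'}$ and $|1-\overline{\lambda'}\lambda|^2\geqslant4|\lambda\lambda'|\sin^2(\pi x'/2)\geqslant2x'^2$. Also $m_\lambda<x\leqslant2x'$ on $I_{\lambda'}$. Therefore
 \[
  1-|b_{\lambda'}(\lambda)|^2\;\leqslant\;\frac{2m_\lambda m_{\lambda'}}{x'^2}\;\leqslant\;\min\Big\{\frac12\,,\;8m_\lambda\int_{I_{\lambda'}}\frac{\ud m}{x^2}\Big\}\,.
 \]
 The sum over $\lambda'\neq\lambda$ is at most $8$, so $\prod_{\lambda'\neq\lambda}|b_{\lambda'}(\lambda)|\in[e^{-8},1]$. This product equals $(1-|\lambda|^2)|B'(\lambda)|$, where $B=\prod_{Z_n}b_{\lambda'}$. So each $Z_n$ satisfies the first part of (b).

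 Finally, $b_\lambda(z)=1-m_\lambda(1+\overline{\zeta_\lambda}z)/(1-\overline{\lambda}z)$. By \eqref{eq:riemann}, locally uniformly in $\D$,
 \[
  \sum_{\lambda\in Z_n}\log b_\lambda(z)\;\longrightarrow\;-\int_\T\frac{\zeta+z}{\zeta-z}\,\ud m(\zeta)\;=\;-1\,.
 \]
 Given $\Lambda_1,\dots,\Lambda_{j-1}$ and $\rho_{j-1}$, take $\Lambda_j:=Z_n$ with $n$ large. Then (c) holds by the last limit. The second part of (b) holds because finite Blaschke products are unimodular on $\T$. Property (d) follows from \eqref{eq:riemann} with $\varphi=\overline{v'}v$, since $\dim V_{j-1}<\infty$. Then choose $\rho_j>1-1/j$ with $\Lambda_j\subset\{|z|<\rho_j\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:recovery}]
 By (c), any product of distinct factors $B_i/\beta_i$ with $i>j$ has modulus in $[\frac12,2]$ on $\{|z|\leqslant\rho_j\}$. Together with (b) this gives (i). Let $F=F_{X,J}$ and $F(z)\neq0$. The residue theorem for $h(\zeta)/(F(\zeta)(\zeta-z))$, on circles tending to $\T$, yields
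 \begin{equation}\label{eq:residue}
  \bigg|\frac{h(z)}{F(z)}-\sum_{F(\lambda)=0}\frac{h(\lambda)}{F'(\lambda)(z-\lambda)}\bigg|\;\leqslant\;\frac{\|h\|_\infty}{(1-|z|)M_{X,J}}\,.
 \end{equation}
 The right-hand side vanishes as $J\to\infty$. Use this with (i) at $z=0$ and on the circle $|z|=\rho_j$, which has positive distance from $\bigcup_i\Lambda_i$. With the maximum principle, this proves (ii). For (iii) take $X=\emptyset$ and $z=0$. For $\lambda\in\Lambda_j$ the coefficients $-1/(\lambda F_J'(\lambda))$ converge as $J\to\infty$, by (c), and they are dominated by the summable numbers $Cm_\lambda/M_j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tests}]
 Take $G$ from Lemma \ref{lem:domain} for $\Sigma=\sigma(A)$, and a conformal map $\Phi$ of $G$ onto $\D$ with $\Phi(0)=0$. Apply Lemma \ref{lem:generations} to $Z=\Phi(G\cap\sigma(A))$. Around the points $\lambda\in\Lambda_j$ choose pairwise disjoint closed discs $\Delta_\lambda\subset\{\rho_{j-1}<|z|<\rho_j\}$. By Lemma \ref{lem:recovery}(i)--(ii) and Cauchy's estimates, they can be taken so small that for $z\in\Delta_\lambda$
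 \begin{align}
  |h(z)-h(\lambda)|&\leqslant3^{-j^2}\|h\|_X&&\textrm{for all $h\in H^\infty$ and all admissible $X$},\label{eq:osc}\\
  |F_J(z)|&\leqslant\tfrac12&&\textrm{for all }J\geqslant j\,.\label{eq:half}
 \end{align}
 The set $\Phi^{-1}(\Delta_\lambda)$ is a neighbourhood of a point of $\sigma(A)$, so its spectral subspace contains a unit vector $e_\lambda$. Let $\mu_\lambda$ be the image under $\Phi$ of the spectral measure of $e_\lambda$. Let $\Pi_j$ be the spectral projection of $\bigcup_{\Lambda_j}\Phi^{-1}(\Delta_\lambda)$, and set
 \[
  u_j:=M_j^{-1}\sum_{\lambda\in\Lambda_j}\sqrt{m_\lambda}\,e_\lambda\,.
 \]
 The spectral measure of $f=\sum_jc_ju_j$ is carried by $G$, and its image under $\Phi$ is
 \begin{equation}\label{eq:mu}
  \mu=\sum_js_jM_j^{-2}\sum_{\lambda\in\Lambda_j}m_\lambda\mu_\lambda\,.
 \end{equation}
 If $h\in H^\infty$ and $h(0)=1$, then $h\circ\Phi=1+z\psi$ with $\psi\in H^\infty(G)$, and Lemma \ref{lem:domain} lets us approximate $\psi$ by polynomials. Conversely, $p\circ\Phi^{-1}\in H^\infty$ for every polynomial $p$. Hence
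 \begin{equation}\label{eq:kappa}
  \kappa(A,f)=\inf\big\{\|h\|_{L^2(\mu)}\,\big|\,h\in H^\infty,\ h(0)=1\big\}\,.
 \end{equation}

 (i) By \eqref{eq:osc}, \eqref{eq:M}, and the Cauchy--Schwarz inequality,
 \[
  \|h\|_X-\tfrac13\|h\|_X\;\leqslant\;\sum_{j\notin X}\frac{3^{n_X(j)}}{M_j}\sum_{\lambda\in\Lambda_j}m_\lambda\int|h|\,\ud\mu_\lambda\;\leqslant\;\Big(\sum_{j\notin X}\frac{9^{n_X(j)}}{s_j}\Big)^{\!1/2}\|h\|_{L^2(\mu)}\,.
 \]
 Since $|h(0)|\leqslant C\|h\|_X$, the infimum \eqref{eq:kappa} is positive.

 (ii) Given a chain, define in $H^2$
 \[
  v_0:=1\,,\qquad v_i:=\sum_{j\in P_i}y_j(1-S_j)v_{i-1}\;\in\;V_{\max P_i}\,.
 \]
 If $j<j'$ belong to $P_i$, both $v_{i-1}$ and $(1-S_j)v_{i-1}$ lie in $V_{j'-1}$. Expand the square and use (a), (d), and $y_jy_{j'}\leqslant q_i$:
 \[
  \|v_i\|^2\;\leqslant\;C\Big(q_i+\sum_{j<j'}y_jy_{j'}2^{-j'}\Big)\|v_{i-1}\|^2\;\leqslant\;C_1q_i\|v_{i-1}\|^2,
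 \]
 with an absolute $C_1\geqslant1$. We only consider chains with $\mathscr{C}\leqslant1/(4C_1)$. For them
 \begin{equation}\label{eq:vi}
  \|v_i\|\leqslant2^{-i}\,,\qquad\|v_i\|^2\leqslant C_1q_i\qquad(0\leqslant i\leqslant r)\,.
 \end{equation}
 By construction $v_r=1-\sum_\lambda\alpha_\lambda k_\lambda$, where $\alpha_\lambda=y_jm_\lambda v_{i-1}(\lambda)$ for $\lambda\in\Lambda_j$, $j\in P_i$, and $\alpha_\lambda=0$ otherwise. Set
 \[
  h(z):=F_J(z)\Big(1-\sum_\lambda\overline{\alpha_\lambda}\,\frac{z}{z-\lambda}\Big)\,.
 \]
 The poles cancel, so $h\in H^\infty$, $h(0)=1$, and $h(\lambda)=-\overline{\alpha_\lambda}\,\lambda F_J'(\lambda)$ on the first $J$ generations. On $\T$ we have $h=F_J\overline{v_r}$, so $\|h\|_{H^2}=M_J\|v_r\|$. Lemma \ref{lem:recovery}(i), (a) and (c) give
 \[
  \eta_j:=M_j^{-2}\sum_{\lambda\in\Lambda_j}m_\lambda|h(\lambda)|^2\;\leqslant\;
  \begin{cases}
   Cy_j^2\|v_{i-1}\|^2&\textrm{if }j\in P_i\,,\\
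   0&\textrm{for the other }j\leqslant J\,,\\
   C4^{J-j}\|v_r\|^2&\textrm{if }j>J\,.
  \end{cases}
 \]
 With \eqref{eq:vi} we obtain
 \begin{equation}\label{eq:eta}
  \sum_js_j\eta_j\leqslant C\mathscr{C}\,,\qquad\|h\|_\emptyset\leqslant\sum_j\eta_j^{1/2}\leqslant C\,.
 \end{equation}

 It remains to pass from the centres to the discs. Fix $n\in\N$. The power $(F_n)^n$ is bounded by $3^{n^2}$ on $\D$, and by $2^{-n}$ on the discs of the first $n$ generations, owing to \eqref{eq:half}. Since $3^{n^2-j^2}\leqslant2^{-n}$ for $j>n$, \eqref{eq:osc} and \eqref{eq:eta} show that on every disc $\Delta_\lambda$
 \[
  |(F_n)^nh|\;\leqslant\;3^{n^2}|h(\lambda)|+C2^{-n}.
 \]
 Testing \eqref{eq:kappa} with $(F_n)^nh$ yields
 \[
  \kappa(A,f)^2\;\leqslant\;C\,9^{n^2}\mathscr{C}+C\,4^{-n}\sum_j4^{-j}s_j\,.
 \]
 Let first $\mathscr{C}\to0$ and then $n\to\infty$.
\end{proof}

\section{Prescribing the solvability set}\label{sec:prescribing}

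We now choose affine coefficients $c_j(t)$ so that the second test applies on a given $G_\delta$ set and the first applies off it.

A `\emph{box}' of order $n\in\N$ is the set $D$ of those $t\in\cT_d$ whose first $\min\{n,d\}$ coordinates lie in given half-open dyadic squares of side $2^{-n}$. Replacing each square by the concentric closed square of triple side gives the enlarged box $D^*$. The next lemma is a form of Whitney's decomposition.

\begin{lemma}\label{lem:boxes}
 For every $G_\delta$ set $E\subset\cT_d$ there is a sequence of boxes $(D_k)_{k\in\N}$ such that each $t\in E$ lies in $D_k$ for infinitely many $k$, and each $t\notin E$ lies in $D_k^*$ for only finitely many $k$. If $d=1$, moreover, each $t\notin\overline{E}$ has a neighbourhood that meets $D_k$ for only finitely many $k$.
\end{lemma}

The main step is to distinguish one box from the complement of its enlargement. In one variable this comes from the logarithmic divergence of $\sum|\varphi|^{-2}$ over a planar lattice. In several variables the divergence must take effect only when \emph{all} the relevant coordinates lie in their squares. This is the purpose of the discarded set $X$ and of chains with $r>1$.

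\begin{lemma}\label{lem:block}
 Let $D$ be a box and $\varepsilon>0$. There are $L,N\in\N$, affine functions $c_1(t),\dots,c_L(t)$, each of a single coordinate, and constants $\delta_1,\dots,\delta_L>0$ with the following properties.
 \begin{itemize}
  \item[(i)] If $t\notin D^*$, there is $X\subset\{1,\dots,L\}$ with $\#X\leqslant N$ and
  \[
   \sum_{j\leqslant L,\,j\notin X}9^{n_X(j)}|c_j(t)|^{-2}\leqslant1\,.
  \]
  \item[(ii)] If $t\in D$, there is a chain with $P_1\cup\dots\cup P_r=\{1,\dots,L\}$ and
  \[
   \max_{1\leqslant i\leqslant r}q_i+\sum_{i=1}^rq_{i-1}\sum_{j\in P_i}\big(|c_j(t)|^2+\delta_j^2\big)y_j^2+9^Nq_r\leqslant\varepsilon\,.
  \]
 \end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:boxes}]
 If $E=\emptyset$, take boxes whose first square tends to infinity. Otherwise write $E=\bigcap_lU_l$ with $U_l$ open and decreasing. Let $\mathcal{D}_l$ consist of the maximal boxes among those of order at least $l$ that meet $E$ and satisfy $D^*\subset U_l$. The enlarged boxes containing a given point shrink to it as their order grows, so $\mathcal{D}_l$ covers $E$. Enumerate all pairs $(l,D)$ with $D\in\mathcal{D}_l$. The first property is then clear.

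 Fix $t$ and $l$, and suppose $t\in D^*$ with $D\in\mathcal{D}_l$ of order $n$. Then $t\in U_l$. If $n>l$, the enlargement of the parent of $D$ contains $t$ and, by maximality, is not contained in $U_l$. This bounds $n$, so there are finitely many such $D$. A point outside $E$ belongs to finitely many $U_l$, and the second property follows.

 If $d=1$ and $t\notin\overline{E}$, only finitely many boxes meet both $E$ and the disc of radius $\frac12\mathrm{dist}(t,E)$ about $t$. Each of them belongs to finitely many $\mathcal{D}_l$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
 Identify $\C$ with $\mathbb{R}^2$, and for $n\geqslant3$ let $\Gamma_n:=\{0,\dots,n-1\}^2$. We use three lattice estimates, in which sums run over $\varphi\in\Gamma_n$, the prime omits one point nearest to $n\tau$, and $C_2$ is absolute:
 \begin{align}
  &\textstyle\sum|n\tau-\varphi|^{-2}\leqslant1&&\textrm{if }\tau\notin[-1,2]^2,\label{eq:L1}\\
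  &\textstyle\sum'|n\tau-\varphi|^{-2}\leqslant C_2\log n&&\textrm{for all }\tau\in\C\,,\label{eq:L2}\\
  &\textstyle\sum(1+|n\tau-\varphi|^2)^{-1}\geqslant c\log n&&\textrm{if }\tau\in[0,1)^2.\label{eq:L3}
 \end{align}
 In \eqref{eq:L1} all distances are at least $n$. In \eqref{eq:L2} the $l$-th nearest point, $l\geqslant2$, is at distance at least $c\sqrt{l}$. In \eqref{eq:L3}, $\Gamma_n$ contains a square grid with at least $n/2$ points per side and a corner within $\sqrt2$ of $n\tau$. We also have $\sum(1+|n\tau-\varphi|^2)^{-2}\leqslant C$ for all $\tau$.

 Let $D$ restrict $r$ coordinates, and let $\tau_i$ be the translation and dilation of $t_i$ that maps the $i$-th square onto $[0,1)^2$. Fix $T\geqslant2$. Starting from $W_1:=1$, choose integers $n_1,\dots,n_r$ successively so that
 \[
  T_i:=\log n_i\geqslant\max\{T,W_i\}\,,\qquad W_{i+1}:=9^{n_i^2}W_i\,.
 \]
 Set
 \[
  \gamma_1:=1+C_2\,r\,9^r,\qquad\gamma_i:=\gamma_1W_{i-1}T_i\quad(i\geqslant2)\,,\qquad N:=r+\sum_{i<r}n_i^2\,.
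 \]
 Then $\gamma_i\geqslant\gamma_1W_i$ for all $i$, and $9^N=9^rW_r$. Split $\{1,\dots,L\}$, $L:=\sum_in_i^2$, into consecutive intervals $P_i$ of length $n_i^2$. Let $(\varphi_j)_{j\in P_i}$ enumerate $\Gamma_{n_i}$, and define
 \[
  \delta_j:=\sqrt{\gamma_i}\,,\qquad c_j(t):=\sqrt{\gamma_i}\,(n_i\tau_i-\varphi_j)\qquad(j\in P_i)\,.
 \]

 (i) Choose $l$ with $\tau_l\notin[-1,2]^2$. Let $X$ consist of $P_1\cup\dots\cup P_{l-1}$ and, for each $i>l$, of one index $j\in P_i$ with $\varphi_j$ nearest to $n_i\tau_i$. Then $\#X\leqslant N$. By \eqref{eq:L1}, \eqref{eq:L2}, and $W_l\leqslant W_{i-1}$ for $i>l$, the sum in (i) is at most
 \[
  \frac{W_l}{\gamma_l}+\sum_{i>l}\frac{9^rW_l\,C_2T_i}{\gamma_i}\;\leqslant\;\frac{1+C_2\,r\,9^r}{\gamma_1}\;=\;1\,.
 \]

 (ii) On $P_i$ take $y_j$ proportional to $(1+|n_i\tau_i-\varphi_j|^2)^{-1}$. By \eqref{eq:L3},
 \[
  q_i\leqslant\frac{C}{T_i^2}\,,\qquad\sum_{j\in P_i}\big(|c_j(t)|^2+\delta_j^2\big)y_j^2\leqslant\frac{C\gamma_i}{T_i}\,.
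 \]
 In the double sum of (ii), the term $i=1$ is at most $C\gamma_1/T$. Each term $i\geqslant2$ is at most $C\gamma_1W_{i-1}/T_{i-1}^2\leqslant C\gamma_1/T$. Finally $9^Nq_r\leqslant C9^rW_r/T_r^2\leqslant C9^r/T$. As $r$ and $\gamma_1$ do not depend on $T$, it suffices to take $T$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
 Let $E\subset\cT_d$ be a $G_\delta$ set, with boxes $D_k$ as in Lemma \ref{lem:boxes}. Put $R_1:=2$. Recursively, apply Lemma \ref{lem:block} to $D_k$ with $\varepsilon=1/(kR_k)$, call its integers $L_k,N_k$, and set $R_{k+1}:=2\cdot9^{N_k}R_k$. Thus $R_k=2^k9^{N_1+\dots+N_{k-1}}$.

 Divide $\N$ into blocks $J_{k-1}<j\leqslant J_k$, with $J_0=0$ and $J_k=J_{k-1}+\ell_k+L_k$. On the first $\ell_k$ indices of the $k$-th block, which we call its ramp, take the constants
 \[
  c_j(t)=\delta_j:=\big(R_k2^{j-J_{k-1}}\big)^{1/2}.
 \]
 On the other $L_k$ indices take, in order, the functions and constants that Lemma \ref{lem:block} gave for $D_k$, multiplied by $\sqrt{R_k}$. Write $c_j(t)=a_j+a_j'\,t_{i(j)}$. Choose $\ell_k\geqslant1$ so large that $2^{\ell_k}\geqslant2\cdot9^{N_k}$ and that
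 \begin{equation}\label{eq:growth}
  \max\{|a_j|,|a_j'|,\delta_j\}^2\;\leqslant\;R_k2^{j-J_{k-1}}
 \end{equation}
 throughout the $k$-th block. Since $R_{k+1}\leqslant R_k2^{J_k-J_{k-1}}$, inequality \eqref{eq:growth} then holds for all $j>J_{k-1}$. The case $k=1$ gives $\sum_j(|a_j|+|a_j'|)\|u_j\|<\infty$ for the vectors of Proposition \ref{prop:tests}. Hence
 \begin{equation}\label{eq:family}
  f(t):=\sum_jc_j(t)u_j
 \end{equation}
 defines an affine family.

 With Section \ref{sec:weakgap} in view we prove slightly more than is needed. Fix $t$ and any numbers $s_j$ with $|c_j(t)|^2\leqslant s_j\leqslant|c_j(t)|^2+\delta_j^2$. We claim that
 \begin{equation}\label{eq:claim}
  \kappa\Big(A,\sum_j\sqrt{s_j}\,u_j\Big)=0\quad\Longleftrightarrow\quad t\in E\,.
 \end{equation}
 Since $\kappa$ depends only on the spectral measure, this proves the theorem. With $C_t:=2(1+\|t\|_\infty)^2$, \eqref{eq:growth} gives $s_j\leqslant C_tR_k2^{j-J_{k-1}}$ for $j>J_{k-1}$. In particular $s_j=O(2^j)$, and
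 \[
  \sum_{j>J_k}4^{J_k-j}s_j\;\leqslant\;C_tR_{k+1}\;=\;2C_t\,9^{N_k}R_k\,.
 \]

 If $t\in D_k$, the chain of Lemma \ref{lem:block}(ii), placed in the $k$-th block, therefore has cost at most $2C_tR_k/(kR_k)=2C_t/k$. For $t\in E$ this happens for infinitely many $k$, and Proposition \ref{prop:tests}(ii) applies.

 If $t\notin E$, there is $k_0$ with $t\notin D_k^*$ for all $k>k_0$. Let $X$ consist of $\{1,\dots,J_{k_0}\}$ and, in each later block, of the set from Lemma \ref{lem:block}(i). It misses the later ramps, so it is admissible. For $k>k_0$, the ramp and the remainder of the $k$-th block each contribute at most
 \[
  9^{J_{k_0}}\,9^{N_1+\dots+N_{k-1}}/R_k\;=\;9^{J_{k_0}}\,2^{-k}
 \]
 to $\sum_{j\notin X}9^{n_X(j)}/s_j$. So Proposition \ref{prop:tests}(i) applies, and \eqref{eq:claim} follows.
\end{proof}

\section{Operator perturbations and the $\mathscr{K}$-class}\label{sec:operators}

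The same sets appear when the datum is fixed and the operator moves. This is so even if the operator stays in one similarity class, so that its spectrum does not change.

\begin{corollary}\label{cor:rank}
 Let $A$ be injective and normal, with $\sigma(A)$ a Wolff set. Let $E\subset\cT_d$ be a $G_\delta$ set and $\varepsilon>0$. There are $g\in\cH$ and operators $A(t)=A+\sum_it_iA_i$, with $\sum_i\|A_i\|_{\mathrm{op}}<\varepsilon$, such that for every $t\in\cT_d$:
 \begin{itemize}
  \item[(i)] $A(t)$ is similar to $A$, $A(t)-A$ has rank at most two, and $g\in\mathrm{ran}\,A(t)$;
  \item[(ii)] $A(t)f=g$ is Krylov solvable if and only if $t\in E$.
 \end{itemize}
\end{corollary}

\begin{proof}
 Take $g(t)=Af(t)$ from \eqref{eq:family}, and $g:=g(0)$. The coefficient $c_1$ is a positive constant, so $\Pi_1f_i=0$ for $i\geqslant1$. Hence $y:=Au_1/(c_1\|Au_1\|^2)$ satisfies $\langle y,g\rangle=1$ and $y\perp A^nf_i$ for $i\geqslant1$, $n\geqslant0$. For $Y:=|g(t)-g\rangle\langle y|$ we get $Y^2=YAY=0$ and $(1+Y)g=g(t)$. Set
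 \[
  A(t):=(1+Y)^{-1}A(1+Y)=A+AY-YA\,.
 \]
 This is affine in $t$. The invertible map $1+Y$ carries the solution and the Krylov subspace of $A(t)f=g$ to those of $Af=g(t)$, which proves (i) and (ii). Finally, replacing $c_1$ by a larger constant changes the measure \eqref{eq:mu} into a comparable one. This preserves the solvability set and makes $\|y\|$, and with it $\sum_i\|A_i\|_{\mathrm{op}}$, as small as we wish.
\end{proof}

By fact (II), near an operator of $\mathscr{K}$-class the only solvability set is the whole parameter space. Near every other invertible operator, normal or not, one finds the opposite extreme.

\begin{corollary}\label{cor:Kclass}
 Let $A\in\mathcal{B}(\cH)$ be invertible and not of $\mathscr{K}$-class. There are compact operators $K$ of arbitrarily small norm such that $A+K$ is invertible and Krylov universal.
\end{corollary}

\begin{proof}
 The origin lies in a bounded component of the resolvent set. Otherwise a path in that set would join it to infinity, and removing a thin closed neighbourhood of the path from a large open disc would give a set $\mathcal{W}$ as in (II). Let $G$ be the component containing $0$ of the interior of the polynomial hull of $\sigma(A)$. It is bounded and simply connected, and $\partial G\subset\partial\sigma(A)$ has no isolated points. Non-isolated boundary points of the spectrum belong to the left essential spectrum \cite[Sect.~XI.6]{Conway-course}. So each $\zeta\in\partial G$ admits an orthonormal sequence along which $A-\zeta$ tends to zero.

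 Let $\varepsilon>0$. The set $\{z\in G\,|\,\mathrm{dist}(z,\partial G)<\varepsilon\}$ is dominating for $G$. Apply Lemmas \ref{lem:generations} and \ref{lem:recovery}(iii) through a conformal map fixing $0$. They give a Wolff set $\{z_n\}$ in this set with $\mathrm{dist}(z_n,\partial G)\to0$. Let $\zeta_n\in\partial G$ be nearest to $z_n$, and choose inductively orthonormal $e_n$ with $\|(A-\zeta_n)e_n\|\leqslant2^{-n}\varepsilon$. Then
 \[
  K:=\sum_n(z_n-\zeta_n)|e_n\rangle\langle e_n|-\sum_n|(A-\zeta_n)e_n\rangle\langle e_n|
 \]
 is compact, $\|K\|_{\mathrm{op}}\leqslant2\varepsilon$, and $(A+K)e_n=z_ne_n$. For small $\varepsilon$, $A+K$ is invertible. Theorem \ref{thm:main} applies to its restriction to the closed span of the $e_n$, and the families obtained there have the same solvability sets for $A+K$.
\end{proof}

\section{Krylov solvability along weak gap continuous lines}\label{sec:weakgap}

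Let $(\xi_n)$ be dense in the unit ball of the Hilbert space, and $\|x\|_w:=\sum_n2^{-n}|\langle\xi_n,x\rangle|$. The weak gap distance $\widehat{d}_w(U,V)$ of \cite[Sects.~5--6]{CM} is the Hausdorff distance, in $\|\cdot\|_w$, between the unit balls of the closed subspaces $U$ and $V$. Approximating a vector of either ball by its orthogonal projection onto the other subspace gives
\begin{equation}\label{eq:strong}
 \widehat{d}_w(U,V)\;\leqslant\;\sum_n2^{-n}\|(\mathsf{P}_U-\mathsf{P}_V)\xi_n\|\,.
\end{equation}
So strong convergence of the orthogonal projections implies $\widehat{d}_w$-convergence.

Consider a line with solvability set $E$ and closed Krylov subspaces $\cK_t$. Then $t\mapsto\cK_t$ is $\widehat{d}_w$-discontinuous at every point of $\overline{E}\setminus E$. For invertible operators this is fact (III). In general, if $E\ni t_n\to t$ and $\cK_{t_n}\to\cK_t$, then $f(t)=\lim f(t_n)\in\cK_t$ by \cite[Proposition 6.3]{CM}. We show that no further discontinuity is forced.

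\begin{theorem}\label{thm:weakgap}
 Let $A$ be injective and normal, with $\sigma(A)$ a Wolff set, and let $E\subset\C$ be a $G_\delta$ set. There is a line of data for $A\oplus A$ whose solvability set is $E$, and along which $t\mapsto\cK_t$ is $\widehat{d}_w$-discontinuous exactly on $\overline{E}\setminus E$. In particular, the solvability sets of $\widehat{d}_w$-continuous lines for $A\oplus A$ are precisely the closed subsets of $\C$.
\end{theorem}

\begin{proof}
 Write $A\oplus A=A\otimes1$ on $\cH\otimes\C^2$. With the coefficients constructed in the proof of Theorem \ref{thm:main} for $d=1$, set
 \[
  \mathbf{c}_j(t):=(c_j(t),\delta_j)\neq0\,,\qquad f(t):=\sum_ju_j\otimes\mathbf{c}_j(t)\,.
 \]
 The spectral measure of $f(t)$ corresponds to \eqref{eq:mu} with $s_j=|\mathbf{c}_j(t)|^2$. By \eqref{eq:claim}, the solvability set is $E$.

 Let $\mathsf{P}_t$ project onto $\cK_t$, and let $t'\to t$. Since $p(A\otimes1)g(t')\to p(A\otimes1)g(t)$ for every polynomial, $\mathsf{P}_{t'}x\to x$ for $x\in\cK_t$. By \eqref{eq:strong} it remains to show that $\mathsf{P}_{t'}x\to0$ for $x\perp\cK_t$, when $t\notin\overline{E}$ and when $t\in E$.

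 Let $t\notin\overline{E}$. Each non-constant $c_j$ of the $k$-th block has its zero in $D_k$. By the last part of Lemma \ref{lem:boxes}, all but finitely many of these zeros stay at a fixed positive distance from $t$. Hence $\sup_j|\mathbf{c}_j(t')-\mathbf{c}_j(t)|/|\mathbf{c}_j(t)|\to0$. The operator
 \[
  \Theta:=1+\sum_j\Pi_j\otimes\frac{|\mathbf{c}_j(t')-\mathbf{c}_j(t)\rangle\langle\mathbf{c}_j(t)|}{|\mathbf{c}_j(t)|^2}
 \]
 therefore tends to the identity in norm. It commutes with $A\otimes1$ and maps $g(t)$ to $g(t')$, so $\cK_{t'}=\Theta\cK_t$ for $t'$ near $t$. If $x\perp\cK_t$, then $(\Theta^*)^{-1}x\perp\cK_{t'}$ and $(\Theta^*)^{-1}x\to x$. Thus $\mathsf{P}_{t'}x\to0$.

 Let now $t\in E$. For all $t'$ we have
 \[
  \cK_{t'}\;\subset\;\mathcal{R}_{t'}:=\bigoplus_j\overline{\cK(A,u_j)}\otimes\C\,\mathbf{c}_j(t')\,,
 \]
 and the projection onto $\mathcal{R}_{t'}$ is strongly continuous in $t'$, because no $\mathbf{c}_j$ vanishes. So it suffices to prove $\cK_t=\mathcal{R}_t$, that is, $u_j\otimes\mathbf{c}_j(t)\in\cK_t$ for every $j$.

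 As $f(t)\in\cK_t$, the subspace $\cK_t$ is also the closed Krylov subspace of $f(t)$. By the spectral theorem and Lemma \ref{lem:domain}, it is identified with the closure $\mathcal{P}$ of $H^\infty$ in $L^2(\mu)$. The vector $u_j\otimes\mathbf{c}_j(t)$ corresponds to the indicator function of $\bigcup_{\Lambda_j}\Delta_\lambda$. By \eqref{eq:kappa}, the constant $1$ lies in the closure of $zH^\infty$. Since $|z|\geqslant\frac34$ holds $\mu$-a.e., it follows that $1/z\in\mathcal{P}$. Then $h/z=(h-h(0))/z+h(0)/z\in\mathcal{P}$ for $h\in H^\infty$, so $\mathcal{P}$ is invariant under division by $z$ and contains all $z^{-n}$.

 If $y\in L^2(\mu)$ is orthogonal to $\mathcal{P}$, the Cauchy transform of $\overline{y}\mu$ consequently vanishes near $0$. It then vanishes on the connected open set $\D\setminus\bigcup_\lambda\Delta_\lambda$. Integrating it along a circle slightly larger than $\partial\Delta_\lambda$ gives $\int_{\Delta_\lambda}\overline{y}\,\ud\mu=0$. So the indicator function of each $\Delta_\lambda$ belongs to $\mathcal{P}$, which completes the proof.
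\end{proof}

\section{Conclusions and perspectives}\label{sec:conclusions}

Along affine families, all that can be said of Krylov solvability in general is that it holds on a $G_\delta$ set. Along weak gap continuous lines, all that can be said is that it holds on a closed set, which is the content of \cite[Proposition 7.7]{CM}. Both limits are attained by invertible normal operators. A stronger principle for transferring solvability between perturbed problems must therefore use special features of the operator, as Proposition \ref{prop:unitary} does. By Corollary \ref{cor:Kclass}, the only open classes of invertible operators on which the solvability sets of affine families can be further restricted are subclasses of the $\mathscr{K}$-class.

Two questions are left open. The first is to describe the solvability sets of a non-diagonal normal operator whose spectrum is not a Wolff set; we have treated only lines for unitary operators. The second is whether Theorem \ref{thm:weakgap} holds with several parameters. Our argument uses that the zeros of the coefficients $c_j$ accumulate only on $\overline{E}$, whereas for $d\geqslant2$ these zeros are hyperplanes.

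\end{document}
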